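# Steady State Fluctuations of Fixed Step Size Recursive Algorithms with Ergodic Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Bucklew, Kurtz and Sethares showed that the normalized errors of a fixed stepsize algorithm, with a possibly discontinuous update, converge to a Gaussian diffusion on bounded intervals of scaled time. Apart from ergodicity, their only hypothesis on dependence is an invariance principle for the driving noise. We determine what this hypothesis implies on unbounded intervals. Suppose the iterates stay tight in the domain of attraction of a stable equilibrium. Then the Ornstein-Uhlenbeck approximation holds at all large times, and in steady state, as the stepsize $\mu$ tends to zero through a set of logarithmic density one. No Markov property, mixing rate, or moment bound on the normalized partial sums is needed.

Exceptional stepsizes do occur, even for the scalar Least Mean Square (LMS) algorithm with bounded noise. They are absent when the tails of the normalized partial sums are summable along the tower $1,e,e^e,\dots$, and this test is exact. Without tightness of the iterates, the approximation holds for $O(\mu^{-1}\log\mu^{-1})$ iterations, and in general no longer. The results are applied to LMS and its three signed variants.

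## 1. Introduction

Adaptive filters and on-line identification schemes are usually run with a small constant stepsize for an indefinitely long time. Most can be written as

$$W_{k+1}=W_k+\mu H(W_k,Y_k,U_{k+1}),\tag{1}$$

where $W_k\in\mathbb R^d$ is the parameter error, $Y_k$ is the input, and $U_k$ is a disturbance. The function $H$ may be discontinuous. Performance is judged by the error after many iterations, which raises two questions. Is this error approximately Gaussian and of order $\sqrt\mu$? How much must be known about the input to be sure that it is?

Put $W_\mu(t)=W_{[t/\mu]}$, and let $W(t)$ solve the averaged ordinary differential equation (ODE)

$$\dot W=\hat H(W),\qquad W(0)=w_0.\tag{2}$$

Bucklew, Kurtz and Sethares [1, Theorem 2.2], [2] proved that

$$V_\mu=(W_\mu-W)/\sqrt\mu\tag{3}$$

converges weakly to a linear diffusion $V$, provided the input is ergodic and the noise obeys an invariance principle. At a stable equilibrium, $V$ is an Ornstein-Uhlenbeck process, and its stationary law is used in [1] to describe the long run error. The theorem, however, covers only $O(1/\mu)$ iterations. Its use in the long run requires an exchange of the limits $\mu\to0$ and $t\to\infty$.

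This exchange has been justified under stronger hypotheses on dependence. The classical treatments use mixing or Markov structure to bound moments of the normalized errors [3]-[6]. Stationary laws for independent data are studied in [7], [8]. The most recent results concern contractive algorithms with Markov noise [9]-[11]. They give rates of convergence, and [10] also allows nondifferentiable mean dynamics. We address neither of these issues. Gaussian mixture approximations are studied in [12]. For discontinuous updates and non-Markov inputs, [13] proves an $O(\sqrt\mu)$ error bound, uniform in time, under conditional $L$-mixing. None of these arguments applies when only ergodicity and an invariance principle are known.

We settle that case. The exchange of limits is valid along a set of stepsizes of logarithmic density one. It is valid for all stepsizes under a very weak tail condition (Theorem 2.1), and it can fail under every tail bound that violates this condition (Theorem 2.2). For logarithmically long times only local stability is needed, and this horizon is the best possible (Theorem 2.3).

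The proof rests on two observations. First, ergodicity gives no rate for the probability that a block of $1/\mu$ steps fails to contract, but the maximal ergodic inequality still limits the accumulated effect of such blocks. This backward argument is in the spirit of Loynes [14]. Second, a burst of noise large enough to be felt much later must distort the partial sums over a long range of scales. The invariance principle limits how often that can happen. In the scalar linear case the steady state is a discounted sum, whose limit theory goes back to [15], [16]. Our counterexample uses the known device of adding coboundaries that act on separated scales, as in [17].

In practice, the results mean that boundedness in probability of $W_k$ is enough to give the Gaussian law of $W_k/\sqrt\mu$. Section 3 uses this to justify the long run variance formulas of [1] with no mixing assumption on the regressors.

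## 2. Principal Theorems

**Assumption (A.1)** $\{Y_k\}_{k\in\mathbb Z}$ is stationary and ergodic, and $U_{k+1}=q(W_k,Y_k,\psi_k)$. The sequence $\{\psi_k\}_{k\ge0}$ is i.i.d. and independent of $(W_0,\{Y_k\})$. The initial state may depend on $\mu$ and on $\{Y_k\}$.

Write $h(w,y,z)=H(w,y,q(w,y,z))$, a measurable function. Let $\bar H(w,y)$ and $\bar G(w,y)$ be the mean and covariance of $h(w,y,\psi_0)$. Put $\hat H(w)=E\bar H(w,Y_0)$ and $\hat G(w)=E\bar G(w,Y_0)$.

**Assumption (A.2)** For each $y$, $\bar H(\cdot,y)$ is continuously differentiable and $\bar G(\cdot,y)$ is continuous. Also $E|\bar H(0,Y_0)|<\infty$, and for every $R$ and all $|w|\le R$,

$$|\partial_w\bar H(w,y)|\le\ell_R(y),\qquad |h(w,y,z)-\bar H(w,y)|\le e_R(y,z),$$

where $E\ell_R(Y_0)<\infty$ and $Ee_R(Y_0,\psi_0)^2<\infty$.

**Assumption (A.3)** $\hat H(0)=0$, and the largest real part of an eigenvalue of $A=\partial_w\hat H(0)$ is $-\lambda<0$.

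**Assumption (A.4)** With $\xi_k=\bar H(0,Y_k)$, the process $L_\mu(t)=\sqrt\mu\sum_{0\le k<[t/\mu]}\xi_k$ converges weakly to a mean zero Brownian motion $L$ with covariance $\Gamma$, possibly singular.

Assumptions A.1 and A.2 follow from C.1-C.3 of [1]. Assumption A.3 is local stability, and A.4 is C.4 of [1] for the solution $W\equiv0$.

The symbol $\Rightarrow$ denotes weak convergence, for processes in the Skorohod space $D[0,\infty)$. Tightness is understood asymptotically as $\mu\to0$. Let $Z_\mu=W_\mu/\sqrt\mu$. Let $V^*$ be the stationary Ornstein-Uhlenbeck process with drift matrix $A$ and noise covariance $\Sigma=\hat G(0)+\Gamma$. Its marginal law is $N(0,\Lambda)$, where

$$A\Lambda+\Lambda A^T+\Sigma=0.\tag{4}$$

Let $\mathcal D$ be the domain of attraction of $0$ for (2). Call the algorithm *confined* if for each $\epsilon>0$ there is a compact $K\subset\mathcal D$ with

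$$\limsup_{\mu\to0}\ \sup_k P\{W_k\notin K\}\le\epsilon .$$

When $\mathcal D=\mathbb R^d$, this is boundedness in probability. If the condition is required only at $k=0$, we say that $W_0$ is *tight in* $\mathcal D$.

A set $\mathcal M\subset(0,1)$ has *logarithmic density one* if $\int_{\mathcal M\cap(\epsilon,1)}d\mu/\mu\sim\log(1/\epsilon)$ as $\epsilon\to0$. Define

$$M_x=\max_{0\le i\le j\le x}\Big|\sum_{i<k\le j}\xi_{-k}\Big|,\qquad \rho(x)=\sup_{N\ge1}P\{M_N>x\sqrt N\}.\tag{5}$$

By stationarity and A.4, $M_N/\sqrt N$ converges in law to the diameter of $L([0,1])$. Hence $\rho(x)\to0$ as $x\to\infty$. Finally, let $\tau_0=1$ and $\tau_{i+1}=e^{\tau_i}$.

**Theorem 2.1** *Assume A.1-A.4. There is a set $\mathcal M\subset(0,1)$ of logarithmic density one, depending only on the law of $\{\xi_k\}$, with the following property. Let $t_\mu\to\infty$, and suppose that either*

*(i) $W_0/\sqrt\mu$ is tight, or*

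*(ii) $W_0$ is tight in $\mathcal D$ and $\liminf t_\mu/\log(1/\mu)>1/(2\lambda)$.*

*If the algorithm is confined, or if $t_\mu=O(\log(1/\mu))$, then*

$$Z_\mu(t_\mu+\cdot)\Rightarrow V^*\qquad\text{as }\mu\to0\text{ in }\mathcal M.\tag{6}$$

*One may take $\mathcal M=(0,1)$ if*

$$\sum_i\rho(\tau_i)<\infty.\tag{7}$$

Let $\log^*x$ be the number of $i$ with $\tau_i<x$. By Markov's inequality, (7) holds if $\sup_NE[\log^*(M_N/\sqrt N)]^{1+\delta}<\infty$ for some $\delta>0$. A bound on the mean of any fixed iterated logarithm of $M_N/\sqrt N$ is therefore enough. The constant in (ii) cannot be lowered, as the example $h=-\lambda w+z$, $W_0=1$ shows.

The first corollary needs no global stability, so the algorithm may have other attractors.

**Corollary 2.1** *Assume A.1-A.4, and suppose $\{W_k\}$ is stationary for each $\mu$. Let $K\subset\mathcal D$ be a compact neighborhood of $0$, and let $F$ be bounded and continuous on $D[0,\infty)$. As $\mu\to0$ in $\mathcal M$,*

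$$E\{F(Z_\mu);\,W_0\in K\}-P\{W_0\in K\}\,EF(V^*)\to0.$$

*In particular, if the stationary laws are tight in $\mathcal D$, then $W_0/\sqrt\mu\Rightarrow N(0,\Lambda)$.*

To cover the whole transient from a point $w_0\ne0$, we need some control of the noise away from the equilibrium. The following assumption is used only in Corollary 2.2.

**Assumption (A.5)** Uniformly for $w$ in compact sets,

$$E\max_{m\le N}\Big|\sum_{0\le k<m}\big(\partial_w\bar H(w,Y_k)-\partial_w\hat H(w)\big)\Big|=O(\sqrt N).$$

**Corollary 2.2** *Assume A.1-A.4 and confinement. Suppose that $w_0=0$, or that $w_0\in\mathcal D$ and A.5 holds. If $V_\mu\Rightarrow V$ with $V$ continuous, as in [1, Theorem 2.2], then*

$$\sup_{t\ge0}\ \mathrm{dist}\big(V_\mu(t+\cdot),V(t+\cdot)\big)\to0\qquad\text{as }\mu\to0\text{ in }\mathcal M,$$

*where $\mathrm{dist}$ is the Prohorov distance between the laws.*

The exceptional set cannot be removed, and (7) is exact as a condition on tails.

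**Theorem 2.2** *Let $\rho_0:(0,\infty)\to(0,1]$ be nonincreasing, with $\sum_i\rho_0(\tau_i)=\infty$. There is a stationary ergodic scalar sequence $\{\xi_k\}$ with mean zero and $|\xi_k|\le1$ which satisfies A.4 and $\rho(x)\le\rho_0(x)$ for $x\ge2$, and for which the following holds. Consider*

$$W_{k+1}=W_k+\mu(-W_k+\xi_k+\psi_k),\qquad |W_0|\le2,\tag{8}$$

*with $\psi_k$ uniform on $[-1,1]$. There are integers $n_m\to\infty$ such that, whenever $t_\mu\ge\log(1/\mu)$,*

$$Z_\mu(t_\mu)\to-\infty\quad\text{in probability as }\mu\to0\text{ in }\bigcup_m\Big[\frac1{mn_m},\frac1{n_m}\Big].$$

Algorithm (8) satisfies A.1-A.4 and $|W_k|\le2$, and the conclusion applies to its stationary solution. The bad stepsizes have upper Lebesgue density one at $0$. Thus logarithmic density cannot be replaced by ordinary density in Theorem 2.1.

The horizon allowed without confinement is also sharp.

**Theorem 2.3** *Let $t_\mu/\log(1/\mu)\to\infty$. There is a scalar algorithm satisfying A.1-A.4, with $\xi_k\equiv0$ and $W_0=0$, such that $\limsup_{\mu\to0}P\{|W_\mu(t_\mu)|>2\}=1$.*

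The proofs are in the Appendix.

## 3. Examples

Let $W_0$ be a fixed vector. We use two conditions on the regressors $X_k$ and the disturbances $U_k$.

- **E1** $\{X_k\}$ is stationary, ergodic and square integrable, and $R_x=EX_0X_0^T$ is nonsingular. The $U_k$ are i.i.d. and independent of $\{X_k\}$. They are symmetric, with variance $\sigma_u^2<\infty$ and a bounded continuous density $f_u$ satisfying $f_u(0)>0$.
- **E2** The law of $X_0$ is invariant under sign changes of coordinates and gives no mass to hyperplanes through $0$.

Under E1 take $Y_k=X_k$ and $\psi_k=U_k$. All four algorithms below then satisfy A.1 and A.2, and $\xi_k\equiv0$. Hence A.4 and (7) hold, and there are no exceptional stepsizes. Confinement is proved in Lemma 6.

### 3.1 Sign-Sign Algorithm

Here $h=-\mathrm{sgn}(x)\,\mathrm{sgn}(x^Tw+u)$ and $A=-2f_u(0)E\{\mathrm{sgn}(X_0)X_0^T\}$. Assumption A.3 is the stability criterion of [1]. Under that criterion, Corollary 2.1 applies, and (6) holds on logarithmic time scales under (i) or (ii).

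Under E1 and E2, $A$ is diagonal and negative definite, $\Sigma=I$, $\mathcal D=\mathbb R^d$, and the algorithm is confined. So (6) holds for all times satisfying (ii), with

$$\Lambda=\mathrm{diag}\Big(\frac1{4f_u(0)E|X_{0i}|}\Big).$$

### 3.2 Signed Error Algorithm

For $h=-x\,\mathrm{sgn}(x^Tw+u)$ we have $A=-2f_u(0)R_x$ and $\Sigma=R_x$. Under E1 alone, (6) holds for all times satisfying (ii), with $\Lambda=I/(4f_u(0))$.

### 3.3 Signed Regressor Algorithm

For $h=-\mathrm{sgn}(x)(x^Tw+u)$ we have $A=-E\{\mathrm{sgn}(X_0)X_0^T\}$ and $\Sigma=\sigma_u^2E\{\mathrm{sgn}(X_0)\mathrm{sgn}(X_0)^T\}$. Under E1 and A.3 the same conclusion holds, with $\Lambda$ given by (4).

### 3.4 LMS Algorithm

For $h=-x(x^Tw+u)$, E1 gives the same conclusion with $\Lambda=\sigma_u^2I/2$.

Correlated disturbances are also covered. Let $Y_k=(X_k,U_k)$ be stationary, ergodic and square integrable, with $R_x$ nonsingular and $EX_0U_0=0$. Suppose $\xi_k=-X_kU_k$ satisfies A.4. The algorithm is again confined, so (6) holds along $\mathcal M$, with $R_x\Lambda+\Lambda R_x=\Gamma$. Since (8) is LMS with $X_k\equiv1$, the restriction to $\mathcal M$ is needed here in general.

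## 4. Conclusion

The fluctuation theorem of [1] extends to arbitrarily long times and to steady state for confined algorithms, with no further assumption on dependence. The price is a set of stepsizes of logarithmic density zero, and (7) is the exact tail condition that removes it. Under local stability alone, the approximation lasts for a logarithmically long scaled time.

## Appendix: Proofs

Assumptions A.1-A.4 are in force until the counterexamples. Put

$$\mathcal F_k=\sigma(W_0,\{Y_j\}_{j\in\mathbb Z},\psi_0,\dots,\psi_{k-1}),\qquad D_k=h(W_k,Y_k,\psi_k)-\bar H(W_k,Y_k).$$

Given $\mathcal F_k$, $D_k$ has mean zero and covariance $\bar G(W_k,Y_k)$. Because $W_0$ may depend on the input, the assumptions remain true when the algorithm is *restarted* at a deterministic time, which may depend on $\mu$.

Let $A_k=\partial_w\bar H(0,Y_k)$ and $\epsilon_r(y)=\sup_{|w|\le r}|\partial_w\bar H(w,y)-\partial_w\bar H(0,y)|$. Dominated convergence shows that $\hat H$ is $C^1$, that $EA_0=A$, and that $E\epsilon_r(Y_0)\to0$ as $r\to0$. Let $n=\lceil1/\mu\rceil$. *Block* $j$ consists of the indices $jn\le k<(j+1)n$.

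Besides the ergodic theorem and Doob's inequality, we use three standard facts.

- *Maximal ergodic inequality* [18]. If $\theta_j\ge0$ is stationary, then $P\{\sup_m m^{-1}\sum_{0\le j<m}\theta_j>\epsilon\}\le E\theta_0/\epsilon$. The same holds for the reversed sequence.
- *One-sided Hardy-Littlewood inequality.* For measurable $S\subset\mathbb R$, the set of $u$ such that $S$ fills at least half of some interval $[u,u+a]$, $a>0$, has Lebesgue measure at most $2|S|$.
- *Martingale central limit theorem* [19, Theorem 7.1.4]. Martingales that satisfy the Lindeberg condition, and whose predictable covariations tend in probability to $tG$, converge weakly to a Brownian motion with covariance $G$.

### Bounded time intervals

Consider a linear recursion

$$x_{k+1}=(I+\mu B_k)x_k+\mu\zeta_k.\tag{9}$$

Let $\Pi_{i,j}=(I+\mu B_{j-1})\cdots(I+\mu B_i)$ and $S_m=\sum_{i\le k<m}\zeta_k$. Summation by parts gives

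$$x_j-\Pi_{i,j}x_i=\mu S_j+\mu\sum_{i<k<j}\Pi_{k+1,j}\,\mu B_kS_k.$$

The sum $1+\sum_k\mu|B_k|\prod_{k<l<j}(1+\mu|B_l|)$ telescopes to $\prod_k(1+\mu|B_k|)$. So, in any norm, with $b=\mu\sum_{i\le k<j}|B_k|$,

$$|\Pi_{i,j}|\le e^b,\qquad |x_j-\Pi_{i,j}x_i|\le\mu e^b\max_{i\le m\le j}|S_m|.\tag{10}$$

Suppose $f(t,y)$ is continuous in $t\in[0,T]$, has an integrable majorant, and satisfies $Ef(t,Y_0)=0$. Then

$$\mu\max_{m\le T/\mu}\Big|\sum_{0\le k<m}f(k\mu,Y_k)\Big|\to0\quad\text{in probability}.\tag{11}$$

For step functions of $t$ this is the ergodic theorem. The general case follows because the mean of the modulus of continuity of $f(\cdot,Y_0)$ tends to zero.

If $W$ solves the ODE, then $x_k=W_k-W(k\mu)$ satisfies (9) with

$$\begin{aligned}B_k&=\int_0^1\partial_w\bar H(W(k\mu)+sx_k,Y_k)\,ds,\qquad \zeta_k=\xi_k+D_k+f_k,\\ f_k&=\bar H(W(k\mu),Y_k)-\xi_k-\mu^{-1}\big[W((k+1)\mu)-W(k\mu)\big].\end{aligned}\tag{12}$$

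Note that $f_k=0$ when $W\equiv0$. The next two lemmas are versions of the results of [1] in which the initial state may depend on the input.

**Lemma 1** *Let $\varphi_t$ be the flow of the ODE, and let $W_0$ take values in a compact $K\subset\mathcal D$. For each $T$, $\sup_{t\le T}|W_\mu(t)-\varphi_t(W_0)|\to0$ in probability.*

*Proof.* Choose $R$ with $|\varphi_t(w)|\le R-1$ for $w\in K$ and $t\le T+1$. Let $\sigma$ be the first $k$ with $|W_k|>R$. Fix $w\in K$ and use (12) with $W(t)=\varphi_t(w)$.

For $k<\sigma$ we have $|B_k|\le\ell_R(Y_k)$. Also $\xi_k+f_k=\bar H(W(k\mu),Y_k)-\hat H(W(k\mu))+O(\mu)$. Apply (11) to these terms and Doob's inequality to $D_k1_{\{k<\sigma\}}$. Then (10) yields

$$\max_{k\le\sigma\wedge(T/\mu)}|x_k|\le\big(e^{TE\ell_R(Y_0)}+o_P(1)\big)\big(|W_0-w|+o_P(1)\big).$$

This holds simultaneously for all $w$ in a finite $\delta$-net of $K$. For small $\delta$ it forces $P\{\sigma\le T/\mu\}\to0$. Let $\delta\to0$ and use continuity of the flow. ∎

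**Lemma 2** *In (12), let the solution $W$ depend on $\mu$, with $W(0)\to0$. Put $v_\mu(t)=x_{[t/\mu]}/\sqrt\mu$. Suppose $v_\mu(0)$ is tight and $\sqrt\mu\max_{m\le T/\mu}|\sum_{k<m}f_k|\to0$ in probability for each $T$. Then*

$$v_\mu(\cdot)-e^{A\cdot}v_\mu(0)\Rightarrow V^0,$$

*where $V^0$ is the Ornstein-Uhlenbeck process with coefficients $A,\Sigma$ started at $0$.*

*Proof.* Fix $T$. By Lemma 1 there are $r_\mu\to0$ such that, with probability tending to one, $|W_k|$ and $|W(k\mu)|$ are at most $r_\mu$ for all $k\le T/\mu$. On this event $|B_k-A_k|\le\epsilon_{r_\mu}(Y_k)$. Hence $\mu\sum_{k\le T/\mu}|B_k-A_k|\to0$ in probability.

In $D_k$ we may replace $W_k$ by $W_k1_{\{|W_k|\le r_\mu\}}$. Since $E\sup_{|w|\le r_\mu}|\bar G(w,Y_0)-\bar G(0,Y_0)|\to0$, the predictable covariation of $\sqrt\mu\sum_{k<[t/\mu]}D_k$ tends to $t\hat G(0)$. The majorant $e_1$ gives the Lindeberg condition. So this martingale converges to a Brownian motion with covariance $\hat G(0)$.

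The same is true conditionally on any events in $\mathcal F_0$ whose probabilities stay bounded away from zero. Take the events $\{L_\mu\in S\}$, where $S$ is a continuity set of $L$ with positive probability. This shows joint convergence with $L_\mu$ to independent limits. Therefore $N_\mu(t)=\sqrt\mu\sum_{k<[t/\mu]}\zeta_k$ converges to a Brownian motion with covariance $\Sigma$.

By (10), $\sup_{t\le T}|v_\mu(t)|$ is tight. Thus, uniformly on $[0,T]$,

$$v_\mu(t)=v_\mu(0)+N_\mu(t)+\mu\sum_{k<[t/\mu]}A_kv_\mu(k\mu)+o_P(1).$$

Since $\mu\sum_{k<[t/\mu]}|A_k|\to tE|A_0|$ uniformly in probability, $v_\mu$ is asymptotically equicontinuous in probability. Freeze $v_\mu$ on intervals of length $\delta$, apply the ergodic theorem on each, and let $\delta\to0$. The last sum then equals $\int_0^tAv_\mu(s)ds+o_P(1)$. Solving the linear integral equation finishes the proof. ∎

### Regular stepsizes

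Define

$$p_\mu(T)=P\big\{\sqrt\mu\,M_{t/\mu}>e^{\sqrt t}\ \text{ for some }t\in[T,1/\mu]\big\}.\tag{13}$$

Call $\mathcal M$ *regular* if $\lim_{T\to\infty}\limsup_{\mu\to0,\,\mu\in\mathcal M}p_\mu(T)=0$. This depends only on the law of $\{\xi_k\}$.

**Lemma 3** *There is a regular set of logarithmic density one. Under (7), the interval $(0,1)$ is regular.*

*Proof.* Note that $P\{M_y>x\sqrt y\}\le\rho(x)$ for every real $y>0$. Call $t$ a *violation* if the inequality in (13) holds at $t$.

Put $s_i=4\tau_i^2$. A violation in $[s_i,s_{i+1}]$ implies

$$M_{s_{i+1}/\mu}>\tau_{i+1}^2/\sqrt\mu=\tfrac12\tau_{i+1}\sqrt{s_{i+1}/\mu}\ge\tau_i\sqrt{s_{i+1}/\mu}.$$

So $p_\mu(s_j)\le\sum_{i\ge j}\rho(\tau_i)$, which proves the second claim.

For the first claim, fix $T\ge4$ and $U>0$. Let $x_T=e^{\sqrt T}/T$, and define the random set

$$S=\{u\in[0,3U]:M_{e^u}>x_Te^{u/2}\}.$$

Suppose that for $\mu=e^{-u}$, $u\le U$, there is a violation $t=e^v\in[T,1/\mu]$. For $u'\in[u+v,u+2v]$, monotonicity of $M$ gives

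$$e^{-u'/2}M_{e^{u'}}>e^{\sqrt t}/t\ge x_T.$$

Since $v\le u$, the set $S$ fills at least half of $[u,u+2v]$. By the Hardy-Littlewood inequality, the set of such $u$ has measure at most $2|S|$. Taking expectations,

$$\frac1U\int_0^Up_{e^{-u}}(T)\,du\le6\rho(x_T).\tag{14}$$

Let $\Delta$ be the diameter of $L([0,1])$, and put $\delta(T)=\sum_{i\ge T}P\{\sqrt{i+1}\,\Delta\ge e^{\sqrt i}\}$. Then $\delta(T)\to0$. For fixed integers $T\le j$, A.4 and a union bound over unit intervals give

$$\limsup_{\mu\to0}P\{\text{there is a violation in }[T,j]\}\le\delta(T).$$

By diagonalization, this remains true for every integer $T$ when $j$ is replaced by a step function $j(\mu)$ that tends to infinity slowly enough.

Put $\chi(u)=p_{e^{-u}}(j(e^{-u}))$ and $\bar\chi(u)=\sup_{U\ge u}U^{-1}\int_0^U\chi$. By (14) and the monotonicity of $p_\mu(T)$ in $T$, $\bar\chi(u)$ decreases to zero. As in the Koopman-von Neumann lemma, take

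$$\mathcal M=\big\{e^{-u}:\chi(u)\le\sqrt{\bar\chi(u)}\big\}.$$

By Markov's inequality, the excluded $u\le U$ have measure at most $U\sqrt{\bar\chi(U)}=o(U)$. Along $\mathcal M$ we have $\chi\to0$, so $\limsup p_\mu(T)\le\delta(T)$. ∎

From now on $\mathcal M$ is regular and $\mu\to0$ in $\mathcal M$.

### Long time intervals

**Lemma 4** *Let $0<\gamma<\lambda$. There are constants $r>0$ and $C_0\ge1$, and for each $\mu$ a stationary sequence $\theta_j\ge0$ with $E\theta_0\to0$, having the following property. Put*

$$\Theta_{i,m}=\sum_{i\le j<m}\theta_j,\qquad z_j=\sqrt\mu\max_{jn\le l\le(j+1)n}\Big|\sum_{jn\le k<l}\zeta_k\Big|.$$

*Every solution of (9) with $|B_k-A_k|\le\epsilon_r(Y_k)$ satisfies, for all $m\ge1$,*

$$\max_{(m-1)n\le k\le mn}|x_k|\le C_0\Big(e^{\Theta_{0,m}-\gamma m}|x_0|+\sqrt\mu\sum_{j<m}e^{\Theta_{j,m}-\gamma(m-j)}z_j\Big).\tag{15}$$

*Proof.* Choose a norm with $\|e^A\|<e^{-\gamma}$, and a constant $c$ with $\|B\|\le c|B|$ for all matrices $B$. With sums and ordered products taken over block $j$, put

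$$a_j=\mu\sum\|A_k\|,\qquad\eta_j=c\mu\sum\epsilon_r(Y_k),\qquad P_j=\prod(I+\mu A_k).$$

Expanding the product of the matrices $I+\mu A_k+\mu(B_k-A_k)$ gives

$$\|\Pi_{jn,(j+1)n}\|\le u_j:=\|P_j\|+e^{a_j}(e^{\eta_j}-1)\le e^{a_j+\eta_j}.$$

By the ergodic theorem, $a_0\to a=E\|A_0\|$ and $\eta_0\to\eta=cE\epsilon_r(Y_0)$ in $L^1$.

Also $P_0\to e^A$ in probability. Indeed, for fixed $v$, the vector $(I+\mu A_{k-1})\cdots(I+\mu A_0)v-e^{Ak\mu}v$ solves (9) with $B_k=A_k$ and $\zeta_k=(A_k-A)e^{Ak\mu}v+O(\mu)$. So (10) and (11) apply.

Choose $r$ so small that $\|e^A\|+e^a(e^\eta-1)<e^{-\gamma}$, and set

$$\theta_j=(\gamma+\log u_j)^++(a_j+\eta_j-a-\eta)^+.$$

Then $\theta_0\to0$ in probability, and $\theta_0\le\gamma+2(a_0+\eta_0)$. Uniform integrability gives $E\theta_0\to0$. By (10), for a constant $C$,

$$\|x_{(j+1)n}\|\le e^{\theta_j}\big(e^{-\gamma}\|x_{jn}\|+C\sqrt\mu\,z_j\big),\qquad \max_{jn\le k\le(j+1)n}\|x_k\|\le Ce^{\theta_j}\big(\|x_{jn}\|+\sqrt\mu\,z_j\big).$$

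Iterate the first inequality, and use the second on block $m-1$. ∎

**Lemma 5** *Let $0<\gamma'<\gamma<\lambda$, take $r$ and $C_0$ from Lemma 4, and suppose $|W_0|\le r_0:=r/(2C_0)$. For every $c>0$:*

*(a) $P\{\sup_{t\le c\log(1/\mu)}|W_\mu(t)|>r\}\to0$;*

*(b) $\displaystyle\lim_{x\to\infty}\limsup_{\mu}\sup_{t\le c\log(1/\mu)}P\big\{|W_\mu(t)|>x(\sqrt\mu+e^{-\gamma't}|W_0|)\big\}=0$.*

*Proof.* Let $\sigma$ be the first $k$ with $|W_k|>r$. Use (12) with $W\equiv0$, but replace $B_k$ by $A_k$ and $D_k$ by $0$ for $k\ge\sigma$. The resulting solution of (9) satisfies (15), and $x_k=W_k$ for $k\le\sigma$.

Given $t\le c\log(1/\mu)$, let $J-1$ be the block containing $[t/\mu]$. For small $\mu$ we have $|J-t|\le1$. Put $\epsilon=\min(\gamma-\gamma',1/(4c))$. By the maximal ergodic inequality, used in both directions,

$$\Theta_{0,m}\le\epsilon m\quad\text{and}\quad\Theta_{J-m,J}\le\epsilon m\qquad(1\le m\le J)\tag{16}$$

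outside an event of probability at most $2E\theta_0/\epsilon$.

Let $M'$ be defined by (5) for the shifted sequence $\{\xi_{Jn+k}\}$. It has the same law as $M$, and

$$z_{J-i}\le\sqrt\mu\,M'_{in}+z'_{J-i},\qquad Ez'_j\le C.\tag{17}$$

Here $z'_j$ is the contribution of the stopped $D_k$, and its mean is bounded by Doob's inequality.

For (a), take $t=c\log(1/\mu)$. Since $\rho(x)\to0$, (17) gives $\sum_{j<J}z_j=O_P(J^{3/2})$. On (16) we have $e^{\Theta_{j,m}}\le e^{\epsilon J}\le C\mu^{-1/4}$ for $j<m\le J$. So (15) gives

$$\max_{k\le Jn}|x_k|\le r/2+O_P(\mu^{1/4}J^{3/2}).$$

Hence $P\{\sigma\le Jn\}\to0$, which proves (a).

For (b), take $m=J$ in (15). On (16) and $\{\sigma>Jn\}$,

$$|W_\mu(t)|\le C_0e^{-\gamma'J}|W_0|+C_0\sqrt\mu\sum_{i=1}^Je^{-\gamma'i}z_{J-i}.$$

Fix $T$. For small $\mu$ and $i\le J$, we have $in\le2i/\mu$ and $\max(2i,T)\le1/\mu$. Thus, outside an event of probability $p_\mu(T)$,

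$$\sqrt\mu\,M'_{in}\le e^{\sqrt{\max(2i,T)}}\qquad(1\le i\le J).$$

Put $C_T=\sum_{i\ge1}e^{-\gamma'i+\sqrt{\max(2i,T)}}<\infty$. Then (17) and Markov's inequality give

$$P\Big\{\sum_{i=1}^Je^{-\gamma'i}z_{J-i}>C_T+x\Big\}\le p_\mu(T)+C/x.$$

This bound does not depend on $t$, and regularity of $\mathcal M$ proves (b). ∎

### Proof of Theorem 2.1

Take $\mathcal M$ from Lemma 3. First suppose $t_\mu=O(\log(1/\mu))$. Choose $0<\gamma'<\gamma<\lambda$, with $e^{-\gamma't_\mu}=o(\sqrt\mu)$ in case (ii).

We may assume $|W_0|\le r_0$. In case (i) this holds with probability tending to one. In case (ii), the ODE attracts compact subsets of $\mathcal D$ uniformly. So for each $\epsilon>0$, Lemma 1 gives a fixed $t_0$ with $\limsup P\{|W_\mu(t_0)|>r_0\}\le\epsilon$. Restart at that time, and replace the state by $0$ on the exceptional event. This changes probabilities by at most $\epsilon+o(1)$, and $\epsilon$ is arbitrary.

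In both cases $e^{-\gamma't_\mu}|W_0|/\sqrt\mu\to0$ in probability. By Lemma 5(b), for each fixed $s$ the vectors $Z_\mu(t_\mu-s)$ are tight, with an asymptotic tail bound that does not depend on $s$. Restart at $[(t_\mu-s)/\mu]$ and apply Lemma 2 with $W\equiv0$. This gives

$$Z_\mu(t_\mu+\cdot)-e^{A(s+\cdot)}Z_\mu(t_\mu-s)\Rightarrow V^0(s+\cdot).\tag{18}$$

Rounding shifts time by at most $\mu$, which is harmless because the limit is continuous. As $s\to\infty$, the subtracted term becomes uniformly small in probability, and $V^0(s+\cdot)\Rightarrow V^*$. This proves (6).

Now let the algorithm be confined, and put $T_\mu=\lambda^{-1}\log(1/\mu)$. Along subsequences with $t_\mu\le T_\mu$ we are done. If $t_\mu>T_\mu$, restart at $[(t_\mu-T_\mu)/\mu]$. The new initial state is tight in $\mathcal D$, so case (ii) applies with the remaining time $T_\mu+O(\mu)$. ∎

### Proof of Corollary 2.1

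Put $N=[T_\mu/\mu]$, $I_k=1_{\{W_k\in K\}}$ and $F_k=F(Z_\mu(k\mu+\cdot))$. Let $\tilde F_k$ be the same quantity for the algorithm started from $I_0W_0$. Theorem 2.1(ii) applies to that algorithm at scaled time $N\mu$.

For fixed $j$, it follows that $P\{I_0=1,I_{N+jn}=0\}\to0$. The two indicators have the same mean, so $E|I_{N+jn}-I_0|\to0$. By stationarity,

$$EF_0I_0=\frac1m\sum_{j<m}EF_{N+jn}I_{N+jn}=E\Big[I_0\,\frac1m\sum_{j<m}\tilde F_{N+jn}\Big]+o(1).$$

Therefore

$$\limsup_\mu\big|EF_0I_0-EI_0\,EF(V^*)\big|\le E\Big|\frac1m\sum_{j<m}F(V^*(j+\cdot))-EF(V^*)\Big|.$$

The right side tends to zero as $m\to\infty$, because $V^*$ is mixing. The last assertion follows by enlarging $K$. ∎

### Proof of Corollary 2.2

We first show that

$$V_\mu(t_\mu+\cdot)\Rightarrow V^*\quad\text{whenever }t_\mu\to\infty.\tag{19}$$

For $w_0=0$ this is Theorem 2.1(i). In general, $|W(t)|+|\dot W(t)|=O(e^{-\gamma t})$ for every $\gamma<\lambda$. So Theorem 2.1(ii) covers $t_\mu\ge T_\mu$. It remains to treat $t_\mu\le T_\mu$ under A.5.

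Put $\Phi(w,y)=\bar H(w,y)-\bar H(0,y)-\hat H(w)$. Since $\Phi(0,y)=0$, the term $f_k$ in (12) is

$$f_k=-\int_{k\mu}^\infty\partial_w\Phi(W(s),Y_k)\dot W(s)\,ds+O(\mu).$$

Sum over $k$, starting at $i$, and exchange sum and integral. For each $s$, the inner sum runs over consecutive indices starting at $i$. So A.5 and stationarity give

$$E\,\sqrt\mu\max_{m\le T/\mu}\Big|\sum_{i\le k<i+m}f_k\Big|\le C(T)\Big(\int_{i\mu}^\infty|\dot W(s)|\,ds+\sqrt\mu\Big).\tag{20}$$

Choose $t_0\ge1$ with $|W(t)|\le r_0/2$ for $t\ge t_0-1$, and restart at $[t_0/\mu]$. Since $V_\mu(t_0)$ is tight, Lemma 5(a) shows that $|W_k|\le r$ up to scaled time $T_\mu$, with probability tending to one. On that event, $|B_k-A_k|\le\epsilon_r(Y_k)$ in (12).

By (20), the $f_k$ can be absorbed into $z'_j$ in (17). The proof of Lemma 5(b) therefore applies to $x_k=W_k-W(k\mu)$. It shows that $V_\mu(t)$ is tight uniformly for $t_0\le t\le T_\mu$. After a restart at scaled time $t_\mu-s$, (20) also verifies the hypothesis of Lemma 2. Thus (18) holds with $V_\mu$ in place of $Z_\mu$, and (19) follows.

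Next let $t_j\to\infty$. Choose $\mu'_j\downarrow0$ in $\mathcal M$ with $\mathrm{dist}(V_{\mu'_j}(t_j+\cdot),V(t_j+\cdot))<1/j$. Then (19) shows that $V(t_j+\cdot)\Rightarrow V^*$.

Finally, take any $\mu_j\to0$ in $\mathcal M$ and any $t_j\to t\in[0,\infty]$. The distance between $V_{\mu_j}(t_j+\cdot)$ and $V(t_j+\cdot)$ tends to zero. For $t<\infty$ this follows from $V_\mu\Rightarrow V$ and continuity of $V$. For $t=\infty$, both processes converge to $V^*$. This proves the uniform statement. ∎

### Proof of Theorem 2.2

*Construction.* For $i\ge1$ put $t_i=\lceil\tau_{2i}\rceil$, $\beta_i=8^{t_i}$ and $a_i=\rho_0(\tau_{2i+2})$. Monotonicity gives $\sum a_i=\infty$. Since $t_1=16$ and the growth is that of a tower,

$$2\beta_i+2\le\beta_i^8\le\tau_{2i+2}\le t_{i+1},\qquad\sum_it_i^{-1/2}\le1,\qquad\sum_i\beta_i^{-1}\le1,\qquad\sum_{l\le i}\beta_l\le2\beta_i.$$

Split the positive integers into consecutive finite intervals $I_1,I_2,\dots$ with $\sum_{i\in I_m}a_i\ge16m$. For $i\in I_m$ let $r_i=\lceil K_ma_i/t_i\rceil$, with $K_m$ so large that

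$$r_i\ge\beta_i^4,\qquad\pi_i:=\frac{r_it_i}{\sum_{l\in I_m}r_lt_l}\le\frac{a_i}{8m}.$$

Put $\bar\beta_m=\max_{i\in I_m}\beta_i$ and $C_m=4^m\bar\beta_m^2$. Choose increasing integers $n_m$ so that the intervals $\mathcal I_m=[n_m/C_m,\,n_mC_m]$ are disjoint subsets of $(1,\infty)$.

For $i\in I_m$, an *$i$-cell* is the word of length $n_mt_i$ with entries

$$\beta_in_m^{-1/2}\max\{0,\min(k,2n_m-k)\},\qquad0\le k<n_mt_i.$$

It is a tent followed by zeros, and its entries sum to $\beta_in_m^{3/2}$. For each $i\in I_m$ in turn, write down $r_i$ such cells. Regard the resulting word, of length $Q_m$, as a function $g^m$ on $\mathbb Z/Q_m\mathbb Z$.

Let $J^m$ be the stationary Markov chain on this set that moves from $x$ to $x+1$, except that at $0$ it stays put with probability $1/2$. It is irreducible and aperiodic, and each state has probability at most $2/Q_m$. Take these chains independent, and put

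$$Y_k=\xi_k=\sum_m\big(g^m(J^m_k)-g^m(J^m_{k-1})\big).$$

Let $R^m_N$ be $N^{-1/2}$ times the oscillation of $g^m(J^m_k)$ over $-N-1\le k\le-1$. The bounds on the height and slope of $g^m$ give

$$R^m_N\le\bar\beta_m\min\big(\sqrt{N/n_m},\sqrt{n_m/N}\big),\quad\text{so}\quad R^m_N\le2^{-m}\text{ if }N\notin\mathcal I_m.\tag{21}$$

Taking $N=1$ shows that the series converges uniformly, with $|\xi_k|\le1$ and $E\xi_k=0$. The sequence is a factor of a product of mixing systems, so it is ergodic. Also $M_N/\sqrt N\le\sum_mR^m_N$.

*Partial sums.* Suppose $N\in\mathcal I_m$, and put $s=N/n_m$. Write $g^m=\sum_{i\in I_m}g_i$, where $g_i$ is carried by the $i$-cells. Let $E_i$ be the event that $J^m$ visits $\{g_i\ne0\}$ during the time window above. The contribution of $g_i$ to $R^m_N$ is at most $\beta_i1_{E_i}$. It is at most $1/\beta_i$ if $s>\beta_i^4$.

Counting the possible starting positions in two ways gives

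$$P(E_i)\le2\pi_i\min\Big(\frac{2+s}{t_i},\ 1+\frac s{r_it_i}\Big).$$

This is at most $4\pi_i/\sqrt{t_i}$ if $s\le\sqrt{t_i}$. It is at most $4\pi_i$ if $\sqrt{t_i}<s\le\beta_i^4$, which happens for at most one $i$. Hence, for any nonempty set $I'$ of indices $i\in I_m$ with $s\le\beta_i^4$,

$$P\Big(\bigcup_{i\in I'}E_i\Big)\le8\max_{i\in I'}\pi_i\le\frac1m\max_{i\in I'}a_i.\tag{22}$$

In particular, $R^m_N\le\sum_{i\in I_m}1/\beta_i$ with probability at least $1-1/m$. The sum of the terms $R^l_N$ with $N\notin\mathcal I_l$ tends to zero as $N\to\infty$, by (21) and dominated convergence. Thus $M_N/\sqrt N\to0$ in probability, and A.4 holds with $\Gamma=0$.

Now suppose $M_N>x\sqrt N$ with $x\ge2$. Then $N$ lies in some $\mathcal I_m$, and $E_i$ occurs for some $i\in I_m$ with $s\le\beta_i^4$. The largest such $i$ satisfies $2+2\beta_i>x$. For every index with this property, $a_i\le\rho_0(x)$. So (22) gives $\rho(x)\le\rho_0(x)$.

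*Steady state.* For $k\ge[\mu^{-1}\log(1/\mu)]$, $W_k$ differs from the stationary solution of (8) by $O(\mu)$. The part of that solution driven by $\psi$ has variance $O(\mu)$. After summation by parts, the part driven by $\xi$, divided by $\sqrt\mu$, has the law of

$$\sum_l\mu^{3/2}\sum_{k\ge1}(1-\mu)^{k-1}\big(g^l(J^l_{-1})-g^l(J^l_{-1-k})\big).$$

Let $1/\mu\in[n_m,mn_m]\subset\mathcal I_m$. The weights $\mu(1-\mu)^{k-1}$ form a probability distribution with mean $1/\mu$. So each term with $l\ne m$ has absolute value at most $\bar\beta_l\min(\sqrt{\mu n_l},1/\sqrt{\mu n_l})\le2^{-l}$.

Since $\min I_m\ge m$, with probability at least $1-4/t_m$ the state $J^m_{-1}$ lies past the tent of some $i$-cell. Then $g^m(J^m_{-1})=0$, and the chain crossed that whole tent within the last $n_mt_i$ steps. We have $g^m\ge0$ and $(1-\mu)^{n_mt_i}\ge4^{-t_i}$. The term with $l=m$ is therefore at most

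$$-\mu^{3/2}4^{-t_i}\beta_in_m^{3/2}\le-m^{-3/2}2^{t_m},$$

which tends to $-\infty$. ∎

### Proof of Theorem 2.3

Take $h(w,y,z)=(2y-1)w+w^3+z$, with $y\in\{0,1\}$ and $\psi_k$ uniform on $[-1,1]$. Let $n_m$ increase rapidly, and put $l_m=\lceil3n_m\log n_m\rceil$. By the hypothesis on $t_\mu$ and Bertrand's postulate, we can choose distinct primes $Q_m$ with

$$2^{m+2}l_m\le Q_m\le\tfrac12n_mt_{1/n_m}.$$

Let the $J_m$ be independent and uniform modulo $Q_m$. Set $Y_k=1$ if $(k+J_m)\bmod Q_m<l_m$ for some $m$, and $Y_k=0$ otherwise. The periods are coprime, so $\{Y_k\}$ is ergodic. Also $EY_0\le1/4$, so $A\le-1/2$. Thus A.1-A.4 hold, with $\xi_k\equiv0$.

Let $\mu=1/n_m$. A run of $l_m$ ones starts at some $k_1<Q_m$ determined by $J_m$. Condition on all the phases and on all $\psi_k$ with $k\ne k_1$. As a function of $\psi_{k_1}$, the state $W_{k_1+l_m}$ has derivative at least $\mu(1+\mu)^{l_m-1}$, which tends to infinity. Hence $P\{|W_{k_1+l_m}|\le2\}\to0$.

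For $|w|>2$ we have $wh\ge w^4-w^2-|w|>0$, so the iterates never return to $[-2,2]$. Since $k_1+l_m\le t_\mu/\mu$, the theorem follows. ∎

### Confinement in the examples

**Lemma 6** *We have $\mathcal D=\mathbb R^d$, and the algorithm is confined, in each of these cases: sign-sign under E1 and E2; signed error under E1; signed regressor under E1 and A.3; and LMS in either setting of Section 3.4.*

*Proof.* Write $\phi(x)$ for $x$ or $\mathrm{sgn}(x)$, as appropriate.

*LMS and signed regressor.* The ODE is linear and stable. The algorithm is (9) with $B_k=A_k$ and $\zeta_k=-\phi(X_k)U_k$, and the proof of Lemma 4 applies for all $\mu\to0$. Use (15) and the backward maximal inequality with $\epsilon=\gamma/2$. Outside an event of probability at most $2E\theta_0/\gamma$, the iterates in block $m-1$ are bounded by

$$C_0\Big(|W_0|+\sum_{i=1}^me^{-\gamma i/2}\sqrt\mu\,z_{m-i}\Big).$$

Since $E\sqrt\mu\,z_j\le2E|\zeta_0|$, the algorithm is confined.

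*Signed error and sign-sign.* Let $\Psi$ be bounded, odd, nondecreasing, and positive on $(0,\infty)$. We claim that

$$E\{v^T\phi(X_0)\Psi(v^TX_0)\}>0\qquad(v\ne0).\tag{23}$$

For $\phi(x)=x$ this holds because $R_x$ is nonsingular. For $\phi=\mathrm{sgn}$, let $X^{(i)}$ be $X_0$ with the sign of coordinate $i$ reversed. By E2, the left side equals

$$\tfrac12\sum_i|v_i|\,E\big|\Psi(v^TX_0)-\Psi(v^TX^{(i)})\big|.$$

If this vanished, $\Psi(v^TX_0)$ would be almost surely invariant under every sign change, and hence under $X_0\mapsto-X_0$. That forces $v^TX_0=0$ almost surely, contrary to E2.

Taking $\Psi(s)=E\,\mathrm{sgn}(s+U_0)$ in (23) gives $w^T\hat H(w)<0$ for $w\ne0$. So $\mathcal D=\mathbb R^d$.

For a unit vector $v$ and $\delta>0$, define

$$\kappa_{v,\delta}(x,u)=-v^T\phi(x)\,\mathrm{sgn}(v^Tx)+2|v^T\phi(x)|\,1_{\{|v^Tx|\le\delta(|x|+|u|)\}}+\delta|\phi(x)|.$$

If $|w|\ge1/\delta$, and both $w/|w|$ and $v'$ lie within $\delta$ of $v$, then $v'^Th(w,x,u)\le\kappa_{v,\delta}(x,u)$. By (23) with $\Psi=\mathrm{sgn}$ and dominated convergence, $E\kappa_{v,\delta}(X_0,U_0)<0$ for small $\delta$. By compactness, finitely many caps of center $v_l$ and radius $\delta_l/2$ cover the unit sphere, with $\kappa_l=\kappa_{v_l,\delta_l}$ satisfying $E\kappa_l\le-2c<0$.

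With sums taken over block $j$, put $b_j=\mu\sum|\phi(X_k)|$, and let $b=E|\phi(X_0)|+1$. Call the block *good* if $b_j\le b$ and $\mu\sum\kappa_l(X_k,U_k)\le-c$ for every $l$. Let $\vartheta_j=0$ on good blocks and $\vartheta_j=b_j+c$ otherwise. The ergodic theorem and uniform integrability give $E\vartheta_0\to0$.

Choose $R$ so large that, on a good block with $|W_{jn}|\ge R$, there is an $l$ for which all of $W_{jn},\dots,W_{(j+1)n}$ have norm at least $1/\delta_l$ and direction within $\delta_l$ of $v_l$. On such a block,

$$|W_{k+1}|-|W_k|\le\frac{W_{k+1}^T(W_{k+1}-W_k)}{|W_{k+1}|}\le\mu\kappa_l(X_k,U_k),$$

so the norm falls by at least $c$. On any block it grows by at most $b_j$. Hence

$$|W_{(j+1)n}|\le\max\big(|W_{jn}|-c+\vartheta_j,\ R+b\big).$$

Iterate this and apply the backward maximal inequality. For every $J$, with probability at least $1-E\vartheta_0/c$, we obtain $|W_{Jn}|\le\max(|W_0|,R+b)$. Within block $J$ the norm grows by at most $b_J$, whose mean is bounded. This proves confinement. ∎

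## References

[1] J. A. Bucklew, T. G. Kurtz, W. A. Sethares, "Results on local stability of fixed step size recursive algorithms," *Proc. IEEE ICASSP*, 1992.

[2] J. A. Bucklew, T. G. Kurtz, W. A. Sethares, "Weak convergence and local stability properties of fixed step size recursive algorithms," *IEEE Trans. on Information Theory*, Vol. 39, 1993.

[3] H. J. Kushner, H. Huang, "Asymptotic properties of stochastic approximations with constant coefficients," *SIAM J. Control and Optimization*, Vol. 19, 1981.

[4] H. J. Kushner, A. Shwartz, "Weak convergence and asymptotic properties of adaptive filters with constant gains," *IEEE Trans. on Information Theory*, Vol. 30, 1984.

[5] A. Benveniste, M. Métivier, P. Priouret, *Adaptive Algorithms and Stochastic Approximations*, Springer, 1990.

[6] H. J. Kushner, G. G. Yin, *Stochastic Approximation and Recursive Algorithms and Applications*, 2nd ed., Springer, 2003.

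[7] G. Ch. Pflug, "Stochastic minimization with constant step-size: asymptotic laws," *SIAM J. Control and Optimization*, Vol. 24, 1986.

[8] Z. Chen, S. Mou, S. T. Maguluri, "Stationary behavior of constant stepsize SGD type algorithms: an asymptotic characterization," *Proc. ACM Meas. Anal. Comput. Syst.*, Vol. 6, 2022.

[9] Z. Wang, Y. Wang, I. Narang, F. Wang, Y. Wang, S. T. Maguluri, "Constant-stepsize stochastic approximation: finite-time convergence, Gaussian approximation, and tail bounds," arXiv:2602.13960, 2026.

[10] Y. Zhang, Q. Xie, "Steady-state convergence of stochastic approximation," arXiv:2609.14922, 2026.

[11] J. Seo, "Sharp stationary Gaussian approximation for constant-stepsize SGD," arXiv:2609.39144, 2026.

[12] X. Li, W. B. Wu, "Moment-accurate Gaussian mixtures for constant-step stochastic approximation," arXiv:2610.05595, 2026.

[13] H. N. Chau, C. Kumar, M. Rásonyi, S. Sabanis, "On fixed gain recursive estimators with discontinuity in the parameters," arXiv:1609.05166.

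[14] R. M. Loynes, "The stability of a queue with non-independent inter-arrival and service times," *Proc. Cambridge Philosophical Society*, Vol. 58, 1962.

[15] H. U. Gerber, "The discounted central limit theorem and its Berry-Esseen analogue," *Annals of Mathematical Statistics*, Vol. 42, 1971.

[16] W. Whitt, "Stochastic Abelian and Tauberian theorems," *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, Vol. 22, 1972.

[17] D. Giraudo, D. Volný, "A strictly stationary β-mixing process satisfying the central limit theorem but not the weak invariance principle," arXiv:1304.7960.

[18] U. Krengel, *Ergodic Theorems*, de Gruyter, 1985.

[19] S. N. Ethier, T. G. Kurtz, *Markov Processes: Characterization and Convergence*, Wiley, 1986.
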